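\documentclass[aps,prl,onecolumn,showkeys]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Membrane bistability and the frequency selectivity of neuronal information transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frequencies about which a spike train carries information are measured by its coherence with the input. For the standard one-dimensional neurons driven by white noise, the coherence has been observed to peak at zero frequency even when the firing rate response is resonant. We prove this for the perfect, leaky and quadratic integrate-and-fire models at all parameter values. For a general membrane nonlinearity we relate the property to the absence of an up state. If the voltage distribution has a single peak, below which the drift is convex and nonincreasing, the coherence never exceeds nine times its zero-frequency value. It is maximal at zero frequency if, in addition, the reset lies at or above rest, or deep enough in the leaky range. Some restriction on the reset is necessary for this. Bistable neurons obey no such bound. With suitable parameters their coherence is arbitrarily close to zero at zero frequency and to one on a prescribed band. We also obtain the exact exponent of their selectivity for weak noise, when the reset lies between the unstable and the upper fixed point.
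\end{abstract}

\keywords{up and down states, bistability, coherence, information filtering}
\maketitle

\textit{Introduction-}
Many neurons alternate between a hyperpolarized down state and a depolarized up state, so that their membrane potential (MP) has a bimodal distribution \cite{exp}. Wei, Wolf and Wang asked what this does to signal encoding \cite{www}. They solved a one-dimensional bistable model and found that the up state comes with a resonance of the firing rate response. Whether the resonant frequencies are also encoded better is a separate question, because the fluctuations of the spike train may be amplified along with the signal. The measure that accounts for both is the coherence between input and spike train, which gives a frequency-resolved lower bound on the information rate \cite{borst,review}.

Response and coherence can behave very differently. The leaky integrate-and-fire (LIF) neuron has resonances in its response \cite{brunel}, and so has the quadratic (QIF) neuron. Yet Vilela and Lindner found numerically that both act as low-pass filters of information in all nine firing regimes they examined \cite{vilela}, as does the exactly solvable perfect integrator (PIF) \cite{stein}. The closed-form coherence of the LIF model was examined further in \cite{lowpass}, with the same conclusion. We know of no proof covering all parameters of the LIF model, and of no general result for nonlinear dynamics. Known routes to band-pass filtering add something to the one-dimensional model, such as a resonant second variable, correlated interspike intervals, or a readout of synchronous spikes \cite{bandpass,review}. Up and down states have been studied in this context as a property of the input \cite{droste}.

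Here we prove the low-pass property for the three standard models. We then show that, under a convexity condition on the leak, strong frequency selectivity requires a second peak in the MP distribution, whatever the dynamics at depolarized voltages. Conversely, we show that the model of \cite{www} contains nearly ideal band-pass filters.

\textit{Model description-}
With the membrane time constant as the unit of time, the MP obeys
\begin{equation}\label{model}
\dot v=f(v)+\mu+\sigma\eta(t),
\end{equation}
where $\eta$ is unit Gaussian white noise and $D=\sigma^2/2>0$. On reaching $v_b$ the neuron fires, and the MP restarts from $v_r<v_b$ after a refractory period $\tau_r\ge0$. Throughout, $f$ is locally Lipschitz and $\liminf_{v\to-\infty}(f+\mu)>0$. This covers the PIF ($f=0$), the LIF ($f=-v$), the exponential model \cite{eif} and its piecewise linear analogue, the $r$--$\tau$ model \cite{rtau}. It also covers the bistable model of \cite{www},
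\begin{equation}\label{bist}
f(v)=\begin{cases}-v,& v\le v_0,\\ r_1(v-v_{t1}),& v_0<v\le v_1,\\ r(v-v_{t0}),& v_1<v\le v_b,\end{cases}
\end{equation}
where $r<0<r_1$ and $f$ is continuous. The only model with infinite boundaries that we treat is the QIF, with $f=v^2$, $v_r=-\infty$ and $v_b=\infty$.

Let $x(t)$ be the stationary spike train. In terms of cross and power spectra, its coherence with the input is
\[
C(\omega)=\frac{|S_{x\eta}(\omega)|^2}{S_{xx}(\omega)S_{\eta\eta}(\omega)}\le1 ,
\]
and $C(0)$ denotes the limit $\omega\to0$. If the stimulus is an independent white Gaussian component of $\eta$, its coherence with $x$ is $C$ times its share of the input power. We call the neuron \emph{low-pass} if $C(\omega)<C(0)$ for all $\omega>0$. Its \emph{selectivity} is
\[
\Gamma=\sup_{\omega>0}C(\omega)/C(0)\ge1 .
\]

\textit{The backward equation framework-}
Rescaling time by $D$ leaves $\Gamma$ unchanged and gives $dv=F\,dt+\sqrt2\,dB$, with $F=(f+\mu)/D$ and generator $L=\partial_v^2+F\partial_v$. Integrals without limits run over $(-\infty,v_b)$, and an omitted lower limit is $-\infty$. Let $\rho>0$ solve $\rho'=F\rho$, and define
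\[
M(v)=\int^v\!\rho,\qquad Z=\frac M\rho,\qquad I(v)=\int_{\max(v,v_r)}^{v_b}\frac1\rho,\qquad G=\rho I,\qquad \av{h}_v=\frac1{M(v)}\int^v\!\rho h .
\]
The stationary density outside the refractory period is $P_0=\nu_0G$, where $\nu_0=(\tau_r+\int G)^{-1}$ is the firing rate. Directly from the definitions,
\begin{equation}\label{basic}
Z'=1-FZ,\qquad G'=FG-\mathbf 1_{v>v_r},\qquad \int Gh=\int_{v_r}^{v_b}Z(y)\av{h}_y\,dy .
\end{equation}
We call $P_0$ \emph{unimodal with peak} $v_p$ if it is nondecreasing below $v_p$ and nonincreasing above. Following \cite{www}, we identify an up state by a second local maximum of $P_0$.

Let $T$ be the passage time to $v_b$, put $s=i\omega$, and let $u(v)=\mathbb E_ve^{-sT}$. Then $Lu=su$, that is, $(\rho u')'=s\rho u$. The limit of $\rho u'$ at $-\infty$ is zero, because $u$ is bounded and $1/\rho$ is not integrable there. Hence
\begin{equation}\label{uw}
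u'=sZw,\qquad w'=(u-w)/Z,\qquad\text{where } w(v)=\av{u}_v .
\end{equation}

\textit{Coherence function-}
Put $\psi=u/(1-e^{-s\tau_r}u(v_r))$, and assign the value $e^{-st'}\psi(v_r)$ to the refractory state with remaining time $t'$. Between spikes $e^{-st}\psi$ has no drift, and at each spike $\psi$ drops by exactly one. It\^o's formula therefore gives, for the spike times $t_k$,
\[
\sum_{0<t_k\le t}e^{-st_k}=\sqrt2\int_0^te^{-st'}\psi'(v_{t'})\,dB_{t'}+O(1),
\]
with zero integrand during refractory periods. By the It\^o isometry, $S_{xx}=2\int P_0|\psi'|^2$ and $|S_{x\eta}|=\sqrt2\,|\int P_0\psi'|$. (The cross spectrum is proportional to the linear response \cite{fdr}.) Thus
\begin{equation}\label{coh}
C(\omega)=\nu_0\frac{|K|^2}{Q},\qquad K=\int GZw,\qquad Q=\int GZ^2|w|^2 .
\end{equation}
At $\omega=0$ we have $w=1$, and we write $K_0$ and $Q_0$ for the two integrals. The refractory period enters only through $\nu_0$. From $L|u|^2=2|u'|^2$ and Eq.~(\ref{basic}) we also get
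\begin{equation}\label{var}
2\omega^2Q=1-|u(v_r)|^2,\qquad 2Q_0=\operatorname{Var}T ,
\end{equation}
where moments of $T$ refer to a start at $v_r$. Since $sK=-\int G'u$, the Riemann--Lebesgue lemma shows that $C(\omega)\to0$ as $\omega\to\infty$. So $\Gamma>1$ means that the coherence has its maximum at a finite, nonzero frequency.

\textit{Low-pass filtering in the absence of an up state-}
Our main result follows. All proofs are given in the Supplemental Material below.

\begin{theorem}\label{low}
Let $\sigma>0$ and $\tau_r\ge0$ be arbitrary.

(i) If $f$ is nonincreasing, the neuron is low-pass for all $v_r<v_b$. This includes the PIF and LIF models.

(ii) Suppose that $P_0$ is unimodal with peak $v_p$, and that $f$ is convex and nonincreasing on $(-\infty,v_p]$. Then $\Gamma<9$. The neuron is low-pass if, in addition, one of the following holds:

\quad(a) $f(v_p)+\mu=0$;

\quad(b) for some $v_*\in(v_r,v_b]$, $f$ is nonincreasing on $(-\infty,v_*]$ and $\int_{v_r}^{v_*}(f+\mu)\,dv\ge\sigma^2$.

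(iii) The QIF neuron is low-pass for every $\mu$.
\end{theorem}

Condition (a) says that the peak is the resting potential, which is the case when the reset is at or above rest. Condition (b) says that the reset lies deep in the leaky range compared with the noise. Under (a), the shape of $f$ above rest is restricted only by the unimodality of $P_0$.

\begin{corollary}
(1) In the model (\ref{bist}) with $\mu<v_0\le v_r$, if $C(\omega)\ge C(0)$ for some $\omega>0$, then $P_0$ has a second local maximum.

(2) Let $f$ be convex with its minimum at $v_m\le v_b$, as in the exponential and $r$--$\tau$ models. The neuron is low-pass if $f(v_r)+\mu\le0$, or if $\int_{v_r}^{v_*}(f+\mu)\ge\sigma^2$ for some $v_*\in(v_r,v_m]$. For every $v_r\le v_m$ we have $\Gamma<9$.
\end{corollary}

The condition on the reset cannot simply be dropped. The Supplemental Material gives a neuron that satisfies the first two hypotheses of (ii) and has $\Gamma>1$, owing to rare slow excursions below the reset.

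\textit{Band-pass filtering by bistable neurons-}
Rare switches between firing and rest are known to produce very large spike count fluctuations \cite{fano}. The next result shows that such switches can remove the coherence at zero frequency while leaving it intact at every other frequency.

\begin{theorem}\label{ideal}
Let $C$ be the coherence of any LIF neuron. There is a sequence of neurons of the form (\ref{bist}), with the same $\sigma$ and $\tau_r$, with $r=-1$, $r_1=1$ and the reset in the right piece, whose coherences satisfy
\[
C_n(0)\to0,\qquad C_n(\omega)\to C(\omega)\ \text{ uniformly on compact subsets of }(0,\infty).
\]
Moreover, for any $\epsilon>0$ and $0<\omega_1<\omega_2$, some neuron of the form (\ref{bist}) has $C(0)<\epsilon$ and $C>1-\epsilon$ on $[\omega_1,\omega_2]$.
\end{theorem}

The neurons in the last statement fire tonically and at a high rate in the up state. We next fix the membrane dynamics and let the noise become weak. Write $\mathrm{CV}^2=\operatorname{Var}T/(\mathbb ET)^2$, and let $U$ be the potential, $U'=-(f+\mu)$.

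\begin{theorem}\label{weak}
For fixed $f$, $\mu$ and finite $v_r,v_b$, there is $c_0>0$ such that, for all small $D$,
\begin{equation}\label{cv}
c_0D^2\le\Gamma/\mathrm{CV}^2\le (c_0D^2)^{-1}.
\end{equation}
Suppose further that $f+\mu$ has exactly three zeros $v_d<v_s<v_u$, all below $v_b$, and changes sign at each. Suppose that $v_s\le v_r\le v_u$ and $U(v_b)\le U(v_s)$. Define the barriers
\[
E_d=U(v_s)-U(v_d),\qquad E_u=U(v_b)-U(v_u),\qquad E_f=U(v_s)-\max\{U(v_r),U(v_b)\}.
\]
Then
\begin{equation}\label{exponent}
\lim_{D\to0}D\ln\Gamma=\max\bigl\{0,\ \min(E_f,\;2E_d-2E_u-E_f)\bigr\}.
\end{equation}
\end{theorem}

The three barriers govern escape from the down state, firing from the up state, and falling into the down state between two spikes. The selectivity grows exponentially exactly when $0<E_f<2(E_d-E_u)$. For the membrane parameters in Fig.~1 of \cite{www} with $r_1=10$, one finds $E_d=0.1375$ and $E_u=0.02$. The exponent is then $5(v_r-v_{t1})^2$ for $v_{t1}\le v_r\le v_1$. It vanishes for the reset $v_r=v_{t1}$ used in that figure and is positive for every higher reset in the middle piece.

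\textit{Discussion-}
These results connect a static observable, the MP histogram, with the frequency content of the transmitted information. Consider a neuron of the form (\ref{model}) with a convex leak below rest and a reset at or above rest. If its histogram has one peak, no nonlinearity above rest and no noise level can move the coherence maximum away from zero frequency. A recording that shows a unimodal histogram together with band-pass coherence therefore excludes this whole class of models. With two peaks, a single voltage variable and independent interspike intervals suffice for unlimited selectivity.

There is also a consequence for correlations. For two identical neurons with weak common input, the cross spectrum is proportional to $CS_{xx}$ to first order \cite{vilela}. The spike count correlation coefficient in any time window is then proportional to a weighted average of $C$. For low-pass neurons it is, to this order, largest in the limit of long windows.

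We have not determined the best constant in Theorem~\ref{low}(ii). Nor have we decided whether every convex $f$ is low-pass for all $v_r\le v_m$; for the resets not covered by the Corollary we have only $\Gamma<9$. All results assume white input noise and a single membrane variable.

\section*{Supplemental Material}

Until the proof of Theorem~\ref{ideal}, $\omega>0$ is fixed. Put
\[
J=Q/Q_0,\qquad \Delta=|w|^2-J,\qquad q(v)=\av{Z^2|w|^2}_v .
\]
By Eq.~(\ref{coh}), $C(\omega)/C(0)=|K|^2/(JK_0^2)$. The low-pass property is thus the inequality $|K|<\sqrt J\,K_0$.

\textit{Geometry of $w$-}
We first show that $v\mapsto w(v)$ is a convex spiral that winds outward.

\begin{lemma}\label{spiral}
The functions $w$ and $w'$ do not vanish, and their arguments have positive derivatives. The functions $|w|$ and $|u-w|/\av{Z^2}$ are strictly increasing. Moreover $\Im(\bar wu)=\omega q$.
\end{lemma}

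\begin{proof}
Let $a>0$ be integrable at $-\infty$, and let $y\not\equiv0$ be a bounded solution of $ay'=i\omega A$, where $A=\int^vay$. Differentiating $\bar Ay$ and integrating from $-\infty$ gives
\begin{equation}\label{Ay}
\bar Ay=\int^va|y|^2+\frac i\omega\int^va|y'|^2 .
\end{equation}
Both integrals are positive, by uniqueness for the linear system satisfied by $(y,A)$. So $A\ne0$ and $(\arg A)'=a\Im(\bar Ay)/|A|^2>0$. Let $\gamma=\Re(\bar Ay)/|A|$. Then
\[
|A|'=a\gamma,\qquad \gamma'=a(|y|^2-\gamma^2)/|A|>0 .
\]
Hence $|A|/\int^va$, which is a running average of $\gamma$, is strictly increasing.

Take first $(a,y)=(\rho,u)$, so that $A=Mw$. This gives the claims about $|w|$ and $\arg w$, and Eq.~(\ref{Ay}) gives $\Im(\bar wu)=\omega q$. Next, by Eq.~(\ref{uw}) and integration by parts,
\[
MZw'=M(u-w)=\int^vMu'=i\omega\int^vMZw .
\]
We may therefore take $(a,y)=(MZ,w)$. Since $\int^vMZ=M\av{Z^2}$, the remaining claims follow.
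\end{proof}

We will use two consequences repeatedly. First, $\Delta$ is strictly increasing and $\int GZ^2\Delta=0$. Therefore
\begin{equation}\label{cheb}
\int GZ^2\Delta\,\kappa\le0\qquad\text{for nonincreasing }\kappa\ge0\text{ with }\int GZ^2\kappa<\infty,
\end{equation}
strictly unless $\kappa$ is constant almost everywhere. This is Chebyshev's integral inequality; to see it, subtract from $\kappa$ its value at the zero of $\Delta$. The second consequence compares a triangle with a sector of the spiral.

\begin{lemma}\label{sector}
For $y\le x$,
\[
\Re\Bigl[\bar w(x)\,\frac{u(x)-w(y)}{s}\Bigr]\le q(y)+\int_y^xZ|w|^2 .
\]
\end{lemma}

\begin{proof}
Parametrize the spiral by $\theta=\arg w$, and let $\Theta=\theta(x)-\theta(y)$. We claim that
\begin{equation}\label{tri}
|w(y)||w(x)|\sin\Theta\le\int_{\theta(y)}^{\theta(x)}|w|^2\,d\theta .
\end{equation}
With $h=1/|w|$ one has $\Im(\bar w_\theta w_{\theta\theta})=(h_{\theta\theta}+h)/h^3$. Since $\arg w'$ increases, $h_{\theta\theta}+h\ge0$. If $\Theta<\pi$, the maximum principle gives $h\le h_0$, where $h_0$ solves $\partial_\theta^2h_0+h_0=0$ with the same end values. The curve $e^{i\theta}/h_0$ is the chord, for which Eq.~(\ref{tri}) is an equality. This proves the claim for $\Theta<\pi$. For $\pi\le\Theta<2\pi$ the left side is not positive. For larger $\Theta$ with $\sin\Theta>0$, move $y$ forward by whole turns. This increases the left side and decreases the right side, so the claim follows from the first case.

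By Lemma~\ref{spiral}, $|w|^2\theta'=\Im(\bar ww')=\omega q/Z$. The left side of the lemma is therefore
\[
q(x)+\omega^{-1}\Im[\bar w(y)w(x)]\le q(x)+\int_y^xq/Z .
\]
Since $q'=Z|w|^2-q/Z$, the last expression equals the stated bound.
\end{proof}

\textit{The comparison argument-}
Assume that $G$ is unimodal with peak $v_p$, and put $H=G(v_p)$. For a positive measure $\lambda$ of mass $H$ on $(-\infty,v_p]$, define a continuous weight by
\[
W(v)=\int\min\{1,M(v)/M(y)\}\,d\lambda(y)\quad(v\le v_p),\qquad W(v)=G(v)\quad(v\ge v_p).
\]
Then $W(-\infty)=0$. By Fubini's theorem, for bounded or nonnegative $h$,
\begin{equation}\label{fub}
\int^{v_p}hW'=\int\av{h}_y\,d\lambda(y).
\end{equation}

\begin{lemma}\label{comp}
Suppose that $\int WZ<\infty$, that $W/(GZ)$ is nonincreasing on $(-\infty,v_p]$, and that $\int\Delta\,d\lambda\le0$. Then $|\int WZw|<\sqrt J\int WZ$.
\end{lemma}

\begin{proof}
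Let $c=H^{-1}\int w\,d\lambda$. The last hypothesis gives $|c|^2\le J$. For $v\ge v_p$ define
\[
V=\frac{u-c}{s},\qquad m=\frac1H\int^{v_p}WZ+\int_{v_p}^vZ,\qquad \phi=|V|^2-Jm^2 .
\]
By Eq.~(\ref{fub}) with $h=u$ and integration by parts, $HV(v_p)=\int^{v_p}WZw$. Also $V'=Zw$ and $G(v_b)=0$. Hence
\[
\int WZw=\int_{v_p}^{v_b}(-G')V,\qquad \int WZ=\int_{v_p}^{v_b}(-G')m .
\]
By unimodality $-G'\ge0$ on this range. It therefore suffices to prove that $\phi<0$ on $[v_p,v_b)$.

\emph{Initial value.} Equation (\ref{cheb}) with $\kappa=\mathbf 1_{v<v_p}W/(GZ)$ gives $\int^{v_p}WZ\Delta<0$. By the Cauchy--Schwarz inequality, $\phi(v_p)<0$.

\emph{Initial slope.} Let $\Psi(y)=\int_y^{v_p}Z|w|^2$. Integration by parts gives $\av{\Psi}_y=q(y)+\Psi(y)$. Integrate Lemma~\ref{sector}, with $x=v_p$, against $\lambda$ and use Eq.~(\ref{fub}):
\[
H\Re(\bar wV)(v_p)\le\int\av{\Psi}\,d\lambda=\int^{v_p}\Psi W'=\int^{v_p}WZ|w|^2 .
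\]
Since $\phi'=2Z[\Re(\bar wV)-Jm]$ and $H=\rho(v_p)I(v_p)$, we obtain
\begin{equation}\label{slope}
\rho(v_p)\phi'(v_p)\le\frac{2Z(v_p)}{I(v_p)}\int^{v_p}WZ\Delta .
\end{equation}

\emph{Propagation.} We have $LV=u=c+sV$ and $Lm=1$. Because $s$ is imaginary,
\[
L\phi=2Z^2\Delta+2\,[\Re(\bar cV)-Jm].
\]
Suppose that $\phi$ has a first zero $x\in(v_p,v_b)$. On $[v_p,x]$ we have $|c||V|\le Jm$, so $(\rho\phi')'\le2\rho Z^2\Delta$. Integrating twice and using Eq.~(\ref{slope}) gives
\[
\phi(x)\le\phi(v_p)+2\int GZ^2\Delta\,\kappa ,
\]
where $\kappa=0$ above $x$ and
\[
\kappa(y)=\frac1{I(y)}\int_y^x\frac1\rho\quad(v_p\le y\le x),\qquad
\kappa(y)=\kappa(v_p)\,\frac{Z(v_p)W(y)}{G(y)Z(y)}\quad(y<v_p).
\]
This function is continuous, and it is nonincreasing below $v_p$ by hypothesis. It is also nonincreasing on $[v_p,x]$: for $y\le v_r$ the factor $I$ is constant, and for $y\ge v_r$ we have $\kappa=1-I(x)/I(y)$. Equation (\ref{cheb}) now gives $\phi(x)\le\phi(v_p)<0$, a contradiction.
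\end{proof}

\textit{Proof of Theorem \ref{low}-}
The representation $Z(v)=\int_0^\infty\exp(-\int_{v-t}^vF)\,dt$ shows that $Z$ is nondecreasing on any half-line $(-\infty,y]$ on which $F$ is nonincreasing. We call such a half-line leaky.

\emph{Part (i).} Use the Cauchy--Schwarz inequality, which is strict because $w$ is not constant, and then Eq.~(\ref{cheb}) with $\kappa=1/Z$. This gives $|K|^2<K_0\int GZ|w|^2\le JK_0^2$.

\emph{Part (ii): representation of $G$.} By Eq.~(\ref{basic}),
\begin{equation}\label{dk}
d(G'/\rho)=IF'\,dv-\delta_{v_r}/\rho(v_r).
\end{equation}
So $G'/\rho$ is nonnegative and nonincreasing below $v_p$. Extend it by zero above $v_p$, and put $\lambda_0=-M\,d(G'/\rho)$. Then $G'(v)=\rho(v)\int_{y>v}d\lambda_0(y)/M(y)$ almost everywhere below $v_p$. Hence $\lambda_0$ has mass $H$ and its weight is $W=G$. Since $G'(v_p)=0$ unless $v_p=v_r$,
\[
\lambda_0=GZ|F'|\,\mathbf 1_{v<v_p}\,dv+\alpha\,\delta_{v_r}.
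\]
Here $\alpha=0$ if $v_p<v_r$, $\alpha=(FGZ)(v_r)\ge0$ if $v_p=v_r$, and $\alpha=Z(v_r)$ if $v_p>v_r$. By convexity $|F'|/Z$ is nonincreasing below $v_p$, so Eq.~(\ref{cheb}) yields
\begin{equation}\label{smooth}
\int^{v_p}GZ|F'|\Delta\le0 .
\end{equation}
Also $W/(GZ)=1/Z$ is nonincreasing there. By Lemma~\ref{comp}, $|K|<\sqrt J\,K_0$ whenever $\alpha\Delta(v_r)\le0$.

\emph{Case (a).} If $v_p>v_r$, then $G'(v_p)=-1$, which is impossible at a maximum. So $v_p\le v_r$ and $\alpha=0$.

\emph{Convexity of $\Delta$.} For the other claims use the coordinate $\zeta=\ln[M(v)/M(v_r)]$, for which $d\zeta=dv/Z$. Denote $\zeta$-derivatives by dots, and write $\Delta[\zeta]$ for $\Delta$ in this coordinate. Equation (\ref{uw}) gives $\dot w=u-w$ and $\ddot w+\dot w=sZ^2w$. Therefore $\ddot\Delta+\dot\Delta=2|u-w|^2$. As $\dot\Delta$ is bounded,
\[
\dot\Delta=2\av{|u-w|^2}.
\]
On a leaky half-line $\av{Z^2}$ is nondecreasing, so $|u-w|$ increases by Lemma~\ref{spiral}. Hence $\Delta$ is convex in $\zeta$ there.

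Let $\hat\Delta(y)=\av{Z^2\Delta}_y/\av{Z^2}_y$, which is increasing on all of $(-\infty,v_b]$. By Eq.~(\ref{basic}),
\begin{equation}\label{zero}
\int_0^{\zeta(v_b)}\hat\Delta\;Z^2\av{Z^2}\,d\zeta=\int GZ^2\Delta=0 .
\end{equation}
We have $\av{\zeta}_y=\zeta(y)-1$. On a leaky half-line, weighting by the nondecreasing function $Z^2$ can only raise this mean. Jensen's inequality then gives
\begin{equation}\label{jensen}
\hat\Delta(y)\ge\Delta[\zeta(y)-1]\qquad\text{if }(-\infty,y]\text{ is leaky}.
\end{equation}

\emph{Case (b).} Below $v_*$ we have $Z'\ge0$, that is, $1/Z\ge F$. So $\zeta(v_*)\ge\int_{v_r}^{v_*}F\ge2$. By Eq.~(\ref{jensen}), convexity, and the monotonicity of $\hat\Delta$,
\[
\hat\Delta\ge\Delta[0]+\dot\Delta[0]\,(\min\{\zeta,2\}-1)\qquad\text{for }\zeta\ge0 .
\]
The weight in Eq.~(\ref{zero}) is nondecreasing on $0\le\zeta\le2$, so the last term has a nonnegative integral against it. Thus $\Delta(v_r)=\Delta[0]\le0$, as required.

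\emph{The bound $\Gamma<9$.} We may assume $\alpha>0$, so that $v_r\le v_p$. Equation (\ref{zero}) gives $\hat\Delta(v_r)\le0$, and then Eq.~(\ref{jensen}) gives $\Delta[-1]\le0$. Move the atom of $\lambda_0$ from $\zeta=0$ to $\zeta=-1$. By Eq.~(\ref{smooth}), the new measure has $\int\Delta\,d\lambda\le0$. Its weight is
\[
W=G+\alpha g,\qquad g=\min\{1,e^{\zeta+1}\}-\min\{1,e^\zeta\}\ge0 .
\]
The function $g$ vanishes above $v_r$, and $ge^{-\zeta}$ is nonincreasing. Below $v_r$, $GZ$ is proportional to $e^\zeta$. So $g/(GZ)$ is nonincreasing, and Lemma~\ref{comp} applies to $W$. The Cauchy--Schwarz inequality and Eq.~(\ref{cheb}) also give $|\int gZw|\le\sqrt J\int gZ$. Hence
\[
|K|\le\sqrt J\Bigl(K_0+2\alpha\int gZ\Bigr).
\]
Both $g$ and $e^\zeta$ are probability densities on $\zeta<0$. Their ratio is nonincreasing and $Z$ is nondecreasing, so
\[
\int gZ\,dv=\int_{-\infty}^0gZ^2\,d\zeta\le\int_{-\infty}^0e^\zeta Z^2\,d\zeta=\int^{v_r}e^\zeta Z\,dv .
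\]
The representation of $G$ by $\lambda_0$ shows that $G\ge\alpha e^\zeta$ below $v_r$. Therefore
\[
\Gamma\le\Bigl(1+\frac2{K_0}\int^{v_r}GZ\Bigr)^2<9 .
\]

\emph{Unimodality for convex $F$.} Let $F$ be convex with its minimum at $v_m\ge v_r$. For $v\ge v_m$,
\begin{equation}\label{Gdec}
G(v)=\int_0^{v_b-v}\exp\Bigl(-\int_v^{v+t}F\Bigr)dt
\end{equation}
is decreasing. Below $v_m$, $G'/\rho$ is nonincreasing by Eq.~(\ref{dk}), so $G'$ changes sign at most once. Thus $G$ is unimodal with $v_p\le v_m$.

\emph{Part (iii).} For the QIF, $G$ and $Z$ are $O(v^{-2})$ as $|v|\to\infty$, while $u$, $w$, $V$ and $m$ are bounded. The integrals in Eq.~(\ref{coh}) and in the three lemmas therefore converge, and the boundary terms $GV$ and $Gm$ vanish at $+\infty$. The preceding paragraph shows that $G$ is unimodal with $v_p\le0$. Equation (\ref{dk}) now has no atom, so $\alpha=0$. Equation (\ref{smooth}) and Lemma~\ref{comp} complete the proof. \hfill$\square$

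\textit{Proof of the Corollary-}
(1) Here $G$ increases up to $v=\mu$ and has a strict local maximum there. If it has no other local maximum, it is unimodal and case (a) applies.

(2) For $v_r\le v_m$, unimodality was shown above and part (ii) applies. Suppose that $F(v_r)\le0$, and let $v_p\le v_r$ be the first zero of $F$. Then $G$ increases below $v_p$, where $F$ is decreasing. By Eq.~(\ref{basic}), $G'\le0$ on the interval where $F\le0$, which contains $v_r$. Beyond that interval $F$ increases, so $G$ decreases by Eq.~(\ref{Gdec}). Case (a) applies. \hfill$\square$

\textit{A condition on the reset is needed-}
Let $F=1$ for $v\le0$ and $F=\min\{\Lambda,1+\Lambda^3v\}$ for $v\ge0$, with $v_r=0$ and $v_b=2\Lambda$. By Eq.~(\ref{Gdec}), $G$ is unimodal with $v_p=0$. On $v\le0$ we have $Z=1$, $G=G(0)e^v$, $u=u(0)e^{kv}$ and $w=u/(1+k)$, where $k^2+k=s$ and $\Re k>0$.

Let $\Lambda\to\infty$. Then $\Lambda G(0)\to1$ and $u(0)\to e^{-2s}$. On $v>0$ we have $Z=O(\Lambda^{-1}+e^{-\Lambda v})$, so this range contributes $O(\Lambda^{-2})$ to $Q$ and $Q_0$. The measure $-\Lambda G'dv$ on $v>0$ concentrates on $[v_b-1,v_b]$, where $u\to1$. Hence $\Lambda K_0\to3$ and $\Lambda Q_0\to1$. With $w_\infty=e^{-2s}/(1+k)$, we also get $\Lambda sK\to1-w_\infty$ and $\Lambda Q\to|w_\infty|^2/(1+2\Re k)$. Using $k=s-s^2+2s^3+O(s^4)$,
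\[
\frac{C(\omega)}{C(0)}\to\frac{(1+2\Re k)\,|(1+k)e^{2s}-1|^2}{9\omega^2}=1+\frac79\omega^2+O(\omega^4).
\]
So $\Gamma>1$ for large $\Lambda$.

\textit{Proof of Theorem \ref{ideal}-}
An affine change of voltage brings any LIF neuron to $D=1$ and $F=-v$, without changing the time unit. For large $n$ let $a_n=\sqrt3\,n/2$ and
\[
F_n(v)=\begin{cases}-(v+2n+2a_n),& v\le-2n-a_n,\\ v+2n,& -2n-a_n\le v\le-n,\\ -v,& v\ge-n .\end{cases}
\]
Up to a shift and a rescaling of voltage, this has the form (\ref{bist}). Normalize $\rho_n=\rho=e^{-v^2/2}$ on $v\ge-n$, so that $I$ does not depend on $n$. Then $\rho_n=e^{-n^2}$ at the unstable point $-2n$, and $\rho_n=e^{-n^2/4}$ at the lower stable point.

On $(-\infty,-n]$ the integrals of $\rho_n$ and of $M_n$ are $O(n^2e^{-n^2/4})$. Therefore $\rho_n\to\rho$, $G_n\to G$, and $G_nZ_n=IM_n\to GZ$, all in $L^1$. In particular the firing rates and the integrals $K_0$ converge. On the other hand,
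\[
Q_{0,n}\ge I(v_r)\int_{-2n}^{-2n+1}\frac{M_n^2}{\rho_n}\ge\text{const}\cdot e^{-n^2/2}e^{n^2}\to\infty .
\]
Thus $C_n(0)\to0$.

The two neurons follow the same path until it reaches $-n$. From any fixed start, this happens before the next spike with a probability that tends to zero. So $u_n(v)\to u(v)$, and hence $w_n(v)\to w(v)$, for each $v$ and uniformly in $\omega$. Since $|w_n|\le1$, it follows that $K_n\to K$ uniformly in $\omega$. By Eqs.~(\ref{coh}) and (\ref{var}),
\begin{equation}\label{coh2}
C(\omega)=\frac{2\nu_0|sK|^2}{1-|u(v_r)|^2}.
\end{equation}
The denominator is continuous and positive for $\omega>0$, which proves the first statement.

For the second, take the LIF neuron with $\tau_r=0$, $v_b=-\Lambda$ and $v_r=-\Lambda-1$, where $\Lambda\ge1$. The Mills ratio bounds give $|v|/(1+v^2)\le Z\le1/\Lambda$. Under $P_0$ the mean of $v_b-v$ is at most $2$, so $\Lambda\int P_0Z\to1$ as $\Lambda\to\infty$. Equation (\ref{uw}) gives $|1-u|\le\omega(v_b-v)/\Lambda$, and hence $\int P_0|1-w|=O(\omega/\Lambda)$. By Eq.~(\ref{coh}),
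\[
C(\omega)\ge\Bigl|\Lambda\int P_0Zw\Bigr|^2\to1
\]
uniformly on $[\omega_1,\omega_2]$. Choose first $\Lambda$ and then $n$ large. \hfill$\square$

\textit{Proof of Theorem \ref{weak}-}
Since $\Gamma$ does not depend on $\tau_r$, take $\tau_r=0$. Constants below are positive and independent of $D$. Let $\beta=\text{const}/D$ be a bound for $|F|$ on $[v_r-1,v_b]$. Take $D$ so small that $2/\beta\le\min\{1,v_b-v_r\}$.

\emph{Zero frequency.} Put $\ell(y)=\av{Z}_y=M(y)^{-1}\int^yM=y-\av{v}_y$ for $y\in[v_r,v_b]$. On some fixed half-line $(-\infty,v_-]$ with $v_-<v_r$ we have $Z=O(D)$. Hence $\ell(y)\le y-v_-+O(D)=O(1)$. The $\rho$-mass of $[y-2/\beta,y-1/\beta]$ is at least $1/e$ times that of $[y-1/\beta,y]$, so $\ell\ge\text{const}\cdot D$. By Eq.~(\ref{basic}), $K_0=\int_{v_r}^{v_b}Z\ell$ and $\mathbb ET=\int_{v_r}^{v_b}Z$. With Eq.~(\ref{var}), this gives
\begin{equation}\label{czero}
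C(0)=2\nu_0\bar\ell^{\,2}/\mathrm{CV}^2,\qquad \text{const}\cdot D\le\bar\ell\le\text{const},
\end{equation}
where $\bar\ell=K_0/\mathbb ET$.

\emph{Upper bound on $C$.} Let $p=GZ=IM$. Above $v_r$ we have $p'=G-Z$ and $p(v_b)=0$, so $p(v)^2\le2\int_v^{v_b}GZ^2$. Since $|w|$ increases, $p|w|\le\sqrt{2Q}$ on $[v_r,v_b]$. Below $v_r$ it follows that $p|w|\le\sqrt{2Q}\,M/M(v_r)$. Equation (\ref{coh}) then gives
\[
C(\omega)\le2\nu_0\,[v_b-v_r+\ell(v_r)]^2\le\text{const}\cdot\nu_0 .
\]

\emph{Lower bound on $\sup C$.} The function $N(s)=\int Gu'=-\int G'u$ is bounded and continuous on $\Re s\ge0$, and analytic in the interior. By Eq.~(\ref{coh2}) and the maximum modulus principle, $\sup_\omega C\ge2\nu_0N(s)^2$ for every real $s>0$. Take $s=2\beta^2$, for which $u>0$ and $u'>0$. In the variable $\xi=\beta(v-v_b)\in[-2,0]$, the function $y=u'/(\beta u)$ satisfies
\[
2-y-y^2\le dy/d\xi\le2+y-y^2 .
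\]
Whatever its positive value at $\xi=-2$, it lies between two absolute positive constants on $[-1,0]$. On that interval $u'\ge\text{const}\cdot\beta$, because $u(v_b)=1$, and $G\ge(v_b-v)/e$. So $N\ge\text{const}/\beta$ and $\sup C\ge\text{const}\cdot\nu_0D^2$. Together with Eq.~(\ref{czero}), the two bounds prove Eq.~(\ref{cv}).

\emph{The exponent.} The mean $\mathbb ET$ is the integral of $e^{[U(y)-U(x)]/D}$ over $x\le y$, $y\in[v_r,v_b]$. The integral $Q_0$ is that of $e^{[U(y)+U(v)-U(x)-U(x')]/D}$ over $x,x'\le v\le y$, $y\in[v_r,v_b]$. By Laplace's method, their exponential rates are the maxima of the brackets, and in maximizing we may take $x=x'$.

The maximum of $U$ on $[v_r,v_b]$ is $U(v_s)-E_f$. For $x\le v_s$ the best choice is $x=v_d$ and $v=v_s$, which gives $E_d-E_f$ and $2E_d-E_f$, respectively. For $x\ge v_s$ the largest possible rise of $U$ is $E_u$, which gives $E_u$ and $2E_u$. Therefore
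\[
\lim_{D\to0}D\ln\mathrm{CV}^2=\max\{2E_d-E_f,\,2E_u\}-2\max\{E_d-E_f,\,E_u\}.
\]
This equals $E_f$ if $E_d-E_f\ge E_u$, and $\max\{0,2E_d-2E_u-E_f\}$ otherwise. In both cases it is the right side of Eq.~(\ref{exponent}). By Eq.~(\ref{cv}), $\Gamma$ has the same exponent. \hfill$\square$

\end{document}
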